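# How Far a Pessimistic Reward Model Can Be Optimized: Training with $k$ Rollouts and Deploying Best-of-$n$

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines what is lost when a pessimistic reward model faces a stronger sampler than the one it was trained against. A learner receives $N$ preference pairs and $k$ unlabeled base-policy responses on each of arbitrarily many random prompts. It has no other access to the base policy. At deployment it selects one of $n\ge k$ responses, and it competes with any selection rule covered by the preference data.

For finite, bounded, realizable reward classes and fixed $1\le k\le n$, we find the minimax expected regret up to logarithmic factors. It is $N^{-n/(4n-2k)}$ when coverage is measured by absolute reward errors, and $N^{-n/(3n-k)}$ when it is measured by density ratios. Every additional rollout per prompt improves the exponent, and only $k=n$ gives the usual rate $N^{-1/2}$. Under the first notion of coverage, with its coefficient and the class complexity fixed, worst-case protection ends at $n\approx k^2\sqrt N$.

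The lower bounds hold for every such learner. The upper bounds are attained by unregularized best-of-$n$ on one learned reward. We also give a counterexample to the $N^{-1/2}$ guarantee stated for pessimistic reward fine-tuning (PET) by Xu et al. (2025).

## 1 Introduction

In reinforcement learning from human feedback (RLHF), a policy optimized on a learned reward tends to find the responses that the reward overrates. Xu et al. (2025) propose to put the defense inside the reward model. Their method, PET, trains the reward against rejection sampling, also called best-of-$n$. The trained reward is then handed to an optimizer that uses no regularization.

**Challenges in transferring pessimism:** The theorem stated for PET uses the same number of samples in training and in deployment. Its intended use is more ambitious, since a reward trained against 64 samples is later optimized far beyond best-of-64. The same mismatch arises whenever a reward is trained on logged generations. Logs may contain a huge number of prompts but only one or a few responses to each.

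Whether an overrated response does harm depends on which other responses compete with it. A small group of rollouts gives only partial information about that competition. This leads to the following question.

***If a reward model is made pessimistic using $k$ rollouts per prompt, how well can it perform under best-of-$n$? Can more prompts make up for small groups?***

**Best-of-$n$ with $k$ training rollouts:** We answer both questions for finite, bounded, realizable reward classes, when the base policy is accessed only through samples. The table gives the minimax expected regret up to logarithmic factors. It holds $k$, $n$, the coverage and the class complexity fixed, and allows arbitrarily many prompts.

| Rollouts per prompt | Absolute-error coverage | Density-ratio coverage |
|---|---|---|
| any $1\le k\le n$ | $N^{-n/(4n-2k)}$ | $N^{-n/(3n-k)}$ |
| $k=n/2$ | $N^{-1/3}$ | $N^{-2/5}$ |
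| $k=n$ | $N^{-1/2}$ | $N^{-1/2}$ |

In this setting we make four contributions.

1. We prove the lower bounds in the table. They apply even to learners whose selection rule does not come from a reward model.
2. We give a reward fine-tuning procedure that attains these rates with ordinary best-of-$n$ at deployment. The procedure enumerates the reward class.
3. Under absolute-error coverage, we determine how large $n$ can be. With coverage $C$ and class complexity $d$, the limit is $n\approx k^2\sqrt{N/d}/C$, up to logarithmic factors.
4. We show that the exact minimizer of PET's objective can have regret of order $N^{-1/(2n)}$, even with no mismatch between training and deployment. Maximum likelihood achieves that rate with no pessimism and no rollouts.

## 2 Preliminaries

### 2.1 Offline RLHF

The prompt space $\mathcal X$ and the response space $\mathcal A$ are finite, and prompts follow a distribution $\mu$. For a policy $\pi$, we write $\mathbb E_\pi$ for expectation over $x\sim\mu$ and $a\sim\pi(\cdot|x)$. Its value under a reward $r$ is $V_r(\pi)=\mathbb E_\pi[r]$.

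The reward class $\mathcal R$ is a finite set of at least two functions from $\mathcal X\times\mathcal A$ to $[0,1]$. It contains the true reward $r^*$. The dataset $\mathcal D$ has $N$ independent triples $(x,a,a')\sim\mu_{\mathcal D}$. In each triple, $a$ is preferred with probability $\mathrm{sigmoid}(r^*(x,a)-r^*(x,a'))$.

### 2.2 Reward Modeling

Let $\mathcal L_{\mathcal D}(r)$ be the negative log-likelihood, summed over $\mathcal D$. Let $r_0$ minimize it over $\mathcal R$. Preferences depend only on reward differences, so we center rewards at a reference policy $\pi_{\rm ref}$ and measure errors on pairs:

$$\bar r(x,a)=r(x,a)-\mathbb E_{a'\sim\pi_{\rm ref}(\cdot|x)}r(x,a'),$$

$$D_r(x,a,a')=(r^*-r)(x,a)-(r^*-r)(x,a'),\qquad \|D_r\|^2=\mathbb E_{\mu_{\mathcal D}}[D_r^2].$$

### 2.3 Policy Optimization

Fix $n\ge2$ and a base policy $\pi_0$. A *slate* is a list of $n$ independent responses from $\pi_0(\cdot|x)$. A *selection policy* sees the prompt and the slate and returns one member of the slate, possibly at random.

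Best-of-$n$ on a reward $r$, written $\pi_{\rm RS}(r)$, returns a member with the highest reward and breaks ties uniformly. It maximizes $V_r$ over all selection policies. We put $\pi^*=\pi_{\rm RS}(r^*)$.

A *problem* consists of $\mathcal X,\mathcal A,\mu,\mu_{\mathcal D},\pi_{\rm ref}$ and $\mathcal R$. A *$k$-rollout learner* knows the problem, $n$, and the coverage bound $C$ used below. It does not know $r^*$ or $\pi_0$. It receives $\mathcal D$ and $T$ independent groups, each made of a prompt $x\sim\mu$ and $k$ independent responses from $\pi_0(\cdot|x)$. It outputs a selection policy $\hat\pi$. Its regret against a comparator $\pi$ is $V_{r^*}(\pi)-V_{r^*}(\hat\pi)$.

## 3 Pessimistic Reward Learning with $k$ Rollouts per Prompt

**Coverage:** We use two ways of saying that the dataset covers a comparator.

**Definition 3.1.** The *absolute-error coefficient* $\mathcal C_1(\pi)$ is the least $C\ge0$ such that

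$$\mathbb E_{x\sim\mu,\ a\sim\pi(\cdot|x),\ a'\sim\pi_{\rm ref}(\cdot|x)}\,|D_r(x,a,a')|\le C\|D_r\|\quad\text{for all }r\in\mathcal R.$$

When $\mu_{\mathcal D}$ draws $x$ from $\mu$ and both responses independently from $\pi_{\rm ref}$, the *density-ratio coefficient* is $\mathcal C_2(\pi)=(\mathbb E_\pi[\pi/\pi_{\rm ref}])^{1/2}$.

The square of $\mathcal C_2$ is the single-policy concentrability used by Huang et al. (2024). Removing the absolute value from $\mathcal C_1$ gives the signed coefficient $\mathcal C_{\rm sgn}$ of Zhan et al. (2023). Xu et al. adopt this coefficient, although their formula has $\|D_r\|^2$ in place of $\|D_r\|$.

By Cauchy–Schwarz, $\mathcal C_{\rm sgn}\le\mathcal C_1\le\mathcal C_2$. Our lower bounds therefore also hold under signed coverage. Our upper bounds need the absolute value, because without it no learner is consistent.

**Proposition 3.3.** *For $k<n$ there is $c_{k,n}>0$ with the following property. For all $N$ and $T$, there is a problem with $|\mathcal R|=2$ on which every $k$-rollout learner has expected regret at least $c_{k,n}$ against $\pi^*$, for some $(r^*,\pi_0)$ with $\mathcal C_{\rm sgn}(\pi^*)=0$.*

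**Lower bounds:** Our main result holds however large $T$ is. All proofs are in the appendix.

**Theorem 3.4.** *Let $n\ge2$ and $d,N,T\ge1$ be integers, let $C\ge3$, and suppose $\alpha:=C\sqrt{d/N}\le1$. Choose $s$, $k$ and $\Delta$ from any row below.*

| Case | $s$ | Range | $\Delta$ |
|---|---|---|---|
| (a) | 1 | $1\le k\le n$ | $(k^24^k)^{-1}\min\{1,\ \sqrt n\,\alpha^{n/(2n-k)}\}$ |
| (b) | 2 | $1\le k\le n$ | $(k^24^k)^{-1}\,\alpha^{2n/(3n-k)}$ |
| (c) | 1 | $k\ge1,\ n\ge k^2\log(e/\alpha)$ | $\min\{1,\ \sqrt{n\alpha}/(5k)\}$ |
| (d) | 1 | $k=0$ | $\min\{1,\ n\alpha^{1/n}\}$ |

*Then there is a problem with $|\mathcal R|\le N^d$ such that, for every $k$-rollout learner, some $(r^*,\pi_0)$ satisfies $\mathcal C_s(\pi^*)\le C$ and*

$$\mathbb E\big[V_{r^*}(\pi^*)-V_{r^*}(\hat\pi)\big]\ge\Delta/2000.$$

Here is the idea behind (a), ignoring factors that depend on $k$ and $n$. There are many attractive responses. One of them is bad, and the preference data often fail to show which. The bad response occurs with probability about $\Delta$ on prompts where it has no good competitor.

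The harmless ones occur on prompts where an even better response appears with probability at least $1-u$. A slate misses that better response with probability about $u^n=\Delta$. A training group misses it with the much larger probability $u^k$.

A harmless response can therefore imitate the bad one using only a $\Delta/u^k$ fraction of the prompts. The optimal policy selects it with probability about $\Delta^2/u^k=\Delta^{2-k/n}$, and coverage allows this to be as large as $\alpha$. A moment-matching argument makes the imitation exact.

**Fine-tuning with an inflated penalty:** Algorithm 1 subtracts a penalty from $r_0$. It keeps weights on the plausible rewards and raises the weight of those under which the winners of the training groups are overrated. The penalty is inflated by a factor $\lambda$ and then capped.

The algorithm takes coefficients $c=(c_1,\dots,c_k)$, which define the polynomial $\psi(u)=\sum_{m=1}^k c_m\,mu^{m-1}$. The basic choice is $c_k=n/k$ with all other coefficients zero, which trains against best-of-$k$.

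> **Algorithm 1: Reward fine-tuning with an inflated penalty**
>
> **Input:** $s\in\{1,2\}$, $\lambda\ge1$, $\epsilon\in(0,1]$, coefficients $c$, number of groups $T$.
>
> 1. Let $\mathcal V=\{r\in\mathcal R:\mathcal L_{\mathcal D}(r)\le\mathcal L_{\mathcal D}(r_0)+2\log(N|\mathcal R|)\}$. For $r\in\mathcal V$, let $f_r=(\bar r_0-\bar r)_+$.
> 2. Let $w_1$ be uniform on $\mathcal V$. Set $B=4\|c\|_1\epsilon^{1-s}$ and $\eta=B^{-1}\sqrt{2\log|\mathcal R|/T}$.
> 3. For $t=1,\dots,T$:
>    - Set $p_t=\min\{2,\ \epsilon+(\lambda\,\mathbb E_{r\sim w_t}f_r^s)^{1/s}\}$ and $\hat r_t=r_0-p_t$.
>    - Set $\phi_{t,r}=\mathbf 1\{p_t<2\}\,f_r^s/p_t^{s-1}$.
>    - Read group $t$, with prompt $x_t$. Let $a_{t,m}$ be the best of its first $m$ responses under $\hat r_t$, breaking ties uniformly.
>    - Set $\gamma_t(r)=\sum_m c_m\phi_{t,r}(x_t,a_{t,m})$ and $w_{t+1}(r)\propto w_t(r)e^{\eta\gamma_t(r)}$.
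>
> **Return:** a reward $\hat r$ drawn uniformly from $\hat r_1,\dots,\hat r_T$.

**Theoretical guarantees:** Each case of Theorem 3.4 has a corresponding upper bound.

**Theorem 3.5.** *Let $C\ge1$ and suppose $\epsilon:=12C\sqrt{\log(N|\mathcal R|)/N}\le1$. In cases (a)–(c), let $1\le k\le n$. There are $\lambda$ and $c$, depending only on $s,k,n,\epsilon$, such that the following holds whenever $T\ge32\|c\|_1^2\epsilon^{-2s}\log|\mathcal R|$. Against every selection policy $\pi$ with $\mathcal C_s(\pi)\le C$, the expected regret of $\pi_{\rm RS}(\hat r)$ is at most:*

- *(a) $8\,(n/k)^{1/2}\,\epsilon^{n/(2n-k)}$, for $s=1$ and the basic coefficients;*
- *(b) $8\,(n/k)^{1/3}\,\epsilon^{2n/(3n-k)}$, for $s=2$ and the basic coefficients;*
- *(c) $52\sqrt{(1+n/k^2)\,\epsilon}$, for $s=1$ and suitable signed coefficients.*

*(d) With no rollouts, $\pi_{\rm RS}(r_0)$ has expected regret at most $3n\epsilon^{1/n}$ against every selection policy $\pi$ with $\mathcal C_1(\pi)\le C$.*

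**Remark 3.6.** If $|\mathcal R|\le N^d$, then $\epsilon\le17\alpha\sqrt{\log N}$. The two theorems thus agree up to a power of $\log N$ and a constant. The constant depends only on $k$ in (a), depends on $k$ and $n$ in (b), and is universal in (c) and (d).

Case (a) needs no more than $(n/k)^2N$ groups. Case (c) may need many more, because its coefficients can be large. It shows that regret can be made small when $n\ll k^2/\epsilon$ and $\epsilon\ll1$. Once $n\ge25k^2/\alpha$, every learner has constant worst-case regret.

## 4 An Example on Which PET Misses Its Stated Rate

PET cannot replace Algorithm 1, even when $k=n$. Theorem 3.3 of Xu et al. concerns the reward

$$r_{\rm PET}\in\arg\min_{r\in\mathcal R}\ V_r(\pi_{\rm RS}(r))-V_r(\pi_{\rm ref})+\beta\,\mathcal L_{\mathcal D}(r).$$

It asserts that, for a suitable $\beta$, the policy $\pi_{\rm RS}(r_{\rm PET})$ has regret $O(N^{-1/2})$ with high probability against covered best-of-$n$ policies.

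**Proposition 4.1.** *For all $n\ge2$ and $N\ge16$, there is an instance with one prompt, three responses and $|\mathcal R|=2$ that has the following properties. We have $\mathcal C_2(\pi^*)\le5$, and the coefficient of $\pi^*$ as printed by Xu et al. is at most $8$. With probability at least $1/4$, for every $\beta>0$, the minimizer $r_{\rm PET}$ is unique and*

$$V_{r^*}(\pi^*)-V_{r^*}(\pi_{\rm RS}(r_{\rm PET}))\ge\tfrac14\min\{1,\ nN^{-1/(2n)}\}.$$

Their theorem is therefore false as stated. Its proof uses that $r_{\rm PET}$ remains a minimizer when the policy is frozen at $\pi_{\rm RS}(r_{\rm PET})$. That is a saddle-point property, and a min-max solution need not have it. The example does not bear on their experimental findings.

## 5 Related Work

### 5.1 RLHF based on pessimism

Zhan et al. (2023), Liu et al. (2024) and Huang et al. (2024) obtain $N^{-1/2}$ rates under single-policy coverage. Their analyses work with explicitly given policies and do not limit the rollouts per prompt. The rate at our endpoint $k=n$ is thus the familiar one, and our contribution concerns $k<n$. The idea of training a reward against rejection sampling is due to Xu et al. (2025).

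### 5.2 Alignment based on best-of-$n$

Huang et al. (2025) and Sriraman and Block (2026) study selection when an imperfect reward is given. Yu et al. (2026) add pessimism to best-of-$n$ and analyze a linear model. Hanneke et al. (2026) characterize the binary reward classes that are learnable from labeled slates. We study a different resource, the size of the unlabeled groups available when the reward is trained.

### 5.3 Learning from few rollouts or unlabeled data

The closest work on small groups concerns evaluation. Singh and Singh (2026) use the truncated moment problem to describe what a fixed number of rollouts identifies about pass@$n$. The preprint arXiv:2612.08876 estimates pass@$n$ through Chebyshev expansions. The scale $n\approx k^2$ in such problems comes from polynomial approximation of $u^n$ (Newman and Rivlin, 1976). Theorem 3.5 shows that, under coverage, near-optimal selection remains possible beyond this scale, although at a slower rate.

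Goldwasser et al. (2020) and Kalai and Kanade (2021) use unlabeled test inputs to abstain where plausible models disagree. Our penalty follows that principle, and the need for rollouts in case (d) parallels the need for unlabeled data shown by Goldwasser et al. Moment-matched priors are a standard lower-bound tool (Lepski et al., 1999; Wu and Yang, 2016). Our weight update is Hedge (Freund and Schapire, 1997).

## 6 Conclusions and Limitations

In the model studied here, a pessimistic reward can be optimized beyond the sampler it was trained against. The cost is an exponent determined by $k/n$, and more prompts cannot remove it.

The results are worst-case statements about expected regret for finite realizable classes. The lower bounds use a prompt space so large that prompts rarely repeat. They do not cover learners that read the base policy's probabilities or generate responses outside the slate. The constants in Theorem 3.4(a) and (b) decay exponentially in $k$, so those bounds are most informative for small groups. Algorithm 1 enumerates $\mathcal R$ and may return a reward outside it. We have not tested it empirically.

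## Appendix A: Detailed Theoretical Analysis

### A.1 A moment-matching lemma

Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$. For $u\in(0,1]$, put $\Lambda=\mathrm{Ch}_k(2/u-1)$. For $k\ge1$ and $y\ge1$ we have $y\le\mathrm{Ch}_k(y)\le(y+\sqrt{y^2-1})^k$. Hence

$$1/u\le\Lambda\le u^{-k}(1+\sqrt{1-u})^{2k}\le(4/u)^k.\tag{1}$$

We use two classical facts about a polynomial $h$ of degree at most $k$ (Rivlin, 1990). Chebyshev's inequality gives $|h(1)|\le\Lambda\sup_{[0,u]}|h|$. Markov's inequality gives $\sup_{[0,1]}|h'|\le2k^2\sup_{[0,1]}|h|$.

**Lemma A.1.** *For $\rho\in[0,1]$, there are nonnegative measures $\nu^+,\nu^-$ on $S=[0,u]\times[0,1]$ with a common total mass $m\le k^2\Lambda\rho$ such that*

$$h(1,\rho)+\int h\,d\nu^-=h(1,0)+\int h\,d\nu^+\tag{2}$$

*for every polynomial $h(t,v)$ of degree at most $k$ in each variable.*

*Proof.* Suppose $|h|\le1$ on $S$. Chebyshev's inequality in $t$ gives $|h(1,v)|\le\Lambda$ for $v\in[0,1]$. Markov's inequality in $v$ then gives $|h(1,\rho)-h(1,0)|\le2k^2\Lambda\rho$.

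By the Hahn–Banach and Riesz theorems, the functional $h\mapsto h(1,\rho)-h(1,0)$ is represented by a signed measure on $S$ of total variation at most $2k^2\Lambda\rho$. Let $\nu^\pm$ be its positive and negative parts. Their masses agree because the functional vanishes on constants. ∎

### A.2 Proof for Theorem 3.4

We put a prior on $(r^*,\pi_0)$, show that coverage holds with probability tending to one, and bound the average regret from below. Limits are taken as an integer $L$, which controls the number of prompts, tends to infinity.

**Common setup.** Put $\kappa=1/50$ and $q=d/(8N)=\alpha^2/(8C^2)$. Each construction below chooses an integer $M$ with $2\le M\le3/\alpha^2$. Thus $M\le N$ and $Mq\le1/24$.

The responses are $g,o,b_1,\dots,b_M$. Prompts are uniform and are divided into $d$ topics of equal size. For $J\in[M]^d$, define a reward on topic $z$ by

$$r_J(g)=1,\qquad r_J(b_i)=\tfrac23\ \ (i\ne J_z),\qquad r_J(o)=\tfrac13,\qquad r_J(b_{J_z})=0.$$

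Let $\mathcal R=\{r_J\}$, so that $|\mathcal R|\le N^d$. Draw $J$ uniformly and set $r^*=r_J$. Both responses of each preference pair are drawn independently from $\pi_{\rm ref}$, and $\pi_{\rm ref}(g|x)=\pi_{\rm ref}(o|x)=(1-Mq)/2$. These two responses together contribute less than $3$ to $\mathcal C_2(\pi^*)^2$.

Put $u=\Delta^{1/n}$. Writing $\delta_a$ for a point mass, define the response distributions

$$y_i(t,v)=(1-t)\,\delta_g+t(1-v)\,\delta_o+tv\,\delta_{b_i}.$$

Under $y_i(t,v)$, the probability of any fixed list of $k$ responses is a polynomial $h_i(t,v)$ of degree at most $k$ in each variable.

Let $E_i$ be the event that a slate contains one $b_i$ and $n-1$ copies of $o$. Since $(1-1/n)^{n-1}\ge1/e$,

$$\Pr_{y_i(u,1/n)}(E_i)\ge\Delta/e,\qquad \Pr_{y_i(1,\rho)}(E_i)\ge n\rho/e\quad\text{for }\rho\le1/n.\tag{3}$$

Given $J$, we draw the distributions $\pi_0(\cdot|x)$ independently across prompts. With $\omega=\kappa\Delta/(2e)$, we will ensure three properties.

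- **(P1)** At every prompt, the law of $k$ responses, averaged over $\pi_0(\cdot|x)$, does not depend on $J$.
- **(P2)** Given $J_z=j$, a slate at a uniform prompt of topic $z$ has $\Pr(E_j)\ge\omega$, and $\Pr(E_i)\ge\omega/(M-1)$ for $i\ne j$.
- **(P3)** $\mathcal C_s(\pi^*)\le C$ with probability tending to one.

**Construction for $\Delta\le\alpha$.** It suffices to treat $\Delta=\alpha$. Take $M=2$, use $L$ prompts per topic, and set $\pi_{\rm ref}(b_i|x)=q$. Let $\pi_0(\cdot|x)$ equal each $y_i(u,1/n)$ with probability $\kappa/2$, and $\delta_g$ otherwise.

Property (P1) is immediate, and (3) gives (P2). The expected contribution of the $b_i$ to $\mathcal C_2(\pi^*)^2$ is at most $\kappa\alpha^2/q=0.16C^2$. Since $3+0.16C^2<C^2$, the law of large numbers gives (P3) for both values of $s$.

From now on, assume $\Delta>\alpha$.

**Construction for cases (a), (c) and (d).** We first check that

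$$k^2\Lambda\Delta^2/n\le\alpha\qquad\text{and}\qquad(\Delta/n)^n\le\alpha.\tag{4}$$

In case (a), inequality (1) bounds the first quantity by $k^24^k\Delta^{2-k/n}/n$. This is at most $\alpha$ because $1\le2-k/n\le2$.

In case (c), we have $1-u\le\log(1/u)\le\log(1/\alpha)/n\le k^{-2}$. Then (1) gives $\Lambda\le e^3<25$, and the first inequality follows.

In both cases the second inequality follows from the first, since $(\Delta/n)^n\le\Delta^2/n$. In case (d), both inequalities are immediate.

Take $M=\lceil\Delta/\alpha\rceil+1\le3\Delta/\alpha$ and $\rho=\Delta/n$. By (4), the measures of Lemma A.1 have mass $m\le\alpha/\Delta$, so $Mm\le3$. Use $L$ prompts per topic and set $\pi_{\rm ref}(b_i|x)=q$.

When $J_z=j$, the prior on $\pi_0(\cdot|x)$ has the following parts:

1. mass $\kappa/M$ on $y_i(u,1/n)$, for every $i$;
2. mass $\kappa$ on $y_j(1,\rho)$;
3. the image of $\kappa\nu^-$ under $y_j$, and the image of $\kappa\nu^+$ under $y_i$ for every $i\ne j$;
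4. the remaining mass $1-\kappa(2+Mm)$ on $\delta_g$.

Parts 1 and 4 do not depend on $j$. By (2), parts 2 and 3 give a fixed list of $k$ responses the probability

$$\kappa\Big[h_j(1,\rho)+\int h_j\,d\nu^-+\sum_{i\ne j}\int h_i\,d\nu^+\Big]=\kappa\Big[h_j(1,0)+\sum_{i=1}^M\int h_i\,d\nu^+\Big].$$

This does not depend on $j$, because $y_j(1,0)=\delta_o$. So (P1) holds. Applying (3) to parts 1 and 2 gives (P2).

For (P3), note that $\pi^*$ returns $b_i$ only when the slate has no $g$. Parts 1 and 3 therefore contribute at most $\kappa\Delta/M$ and $\kappa m\Delta$ to the probability of returning a given $b_i$. In part 2, $\pi^*$ returns $b_j$ only if the whole slate equals $b_j$, which contributes $\kappa\rho^n$. The total is at most $3\kappa\alpha<\alpha/10$. With probability tending to one, $\pi^*$ therefore returns each $b_i$ with probability at most $\alpha/10$ within every topic.

Suppose this holds, and let $J'$ differ from $J$ on a fraction $\zeta>0$ of the topics. On each such topic, $r_J-r_{J'}$ equals $2/3$ on one response $b_i$, equals $-2/3$ on another, and vanishes elsewhere. Hence $\|D_{r_{J'}}\|=\frac43\sqrt{\zeta q}$. The left side of the inequality in Definition 3.1 is at most $\frac43\zeta(\alpha/10+q)$. Therefore

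$$\mathcal C_1(\pi^*)\le\frac{\alpha/10+q}{\sqrt q}=\frac{\sqrt8}{10}C+\sqrt q\le C.$$

**Construction for case (b).** Take $M=\lceil\Delta^2/\alpha^2\rceil+1\le3\Delta^2/\alpha^2$ and $\rho=M\Delta/n$. By (1) and the choice of $\Delta$,

$$k^2\Lambda M\Delta\le3k^24^k\Delta^{3-k/n}/\alpha^2\le3/(k^24^k)<1.$$

It follows that $\rho\le1/n$, that $\rho\le1/\Lambda\le u$, and that $m\le1$ in Lemma A.1.

Divide each topic into $M$ blocks of $L$ prompts. On block $i$, set $\pi_{\rm ref}(b_i|x)=Mq$ and give the other $b$-responses probability zero. The prior on this block has mass $\kappa$ on $y_i(u,1/n)$, together with:

- mass $\kappa$ on $y_i(1,\rho)$ and the image of $\kappa\nu^-$ under $y_i$, if $i=J_z$;
- mass $\kappa$ on $y_i(1,0)$ and the image of $\kappa\nu^+$ under $y_i$, if $i\ne J_z$.

The remaining mass is on $\delta_g$. Equation (2) gives (P1). Each block is a $1/M$ fraction of its topic and $n\rho=M\Delta$, so (3) gives (P2).

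On block $i$ we always have $\pi^*(b_i|x)\le\max\{u^n,\rho^n\}=\Delta$. This quantity is nonzero with prior probability at most $3\kappa$. The expected contribution of the $b_i$ to $\mathcal C_2(\pi^*)^2$ is thus at most $3\kappa\Delta^2/(Mq)\le0.48C^2$. Since $3+0.48C^2<C^2$, the law of large numbers gives (P3).

**Bounding the regret.** Draw in advance a table with one row of $k$ responses for each prompt. Except with probability at most $T^2/L$, no training prompt repeats. Up to an $o(1)$ error, we may therefore assume that the learner reads at most $T$ rows of this table.

By (P1), the law of the table does not depend on $J$. Given $J$, the distribution $\pi_0(\cdot|x)$ at an unread prompt is independent of everything the learner has seen.

In each construction, $b_i$ can occur on a set of $L$ prompts of topic $z$, all with the same prior. Let $Q_{z,i}$ be the probability that the learned rule selects $b_i$ from a uniformly ordered slate of type $E_i$, averaged over these prompts. This is a function of the learner's output alone.

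The policy $\pi^*$ is optimal on every slate, so no slate contributes negative regret. When $J_z=j$, selecting $b_j$ on $E_j$ costs $1/3$. Rejecting $b_i$ on $E_i$ also costs $1/3$, for each $i\ne j$. By (P2), the expected regret under the prior is at least

$$\frac\omega3\cdot\frac1d\sum_{z}\frac1{M(M-1)}\sum_{i\ne j}\mathbb E\big[Q_{z,j}+1-Q_{z,i}\ \big|\ J_z=j\big]-o(1).\tag{5}$$

Here the inner sum is over ordered pairs. The $o(1)$ term includes the prompts that were read and is uniform over learners.

Fix $z$ and $i\ne j$. Let $H$ be the event that neither $b_i$ nor $b_j$ occurs in a preference pair of topic $z$. A union bound gives $\Pr(H)\ge1-4Nq/d=1/2$. On $H$, the learner's observations have the same law under $J_z=i$ and under $J_z=j$.

The integrands in (5) for $(i,j)$ and $(j,i)$ are nonnegative and sum to $2$. Their expectations therefore sum to at least $2\Pr(H)\ge1$. So (5) is at least $\omega/6-o(1)=\Delta/(600e)-o(1)$.

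Regret is at most one, so by (P3) the instances that violate coverage contribute $o(1)$. Since $600e<2000$, for large $L$ some covered instance has expected regret at least $\Delta/2000$. ∎

### A.3 Proof for Theorem 3.5

**The confidence set.** We use the standard likelihood argument. Put $\iota=\log(N|\mathcal R|)$. Let $1-H_r$ be the Hellinger affinity between the label distributions under $r$ and $r^*$, averaged over $\mu_{\mathcal D}$. Then

$$\mathbb E\exp\big(-\tfrac12[\mathcal L_{\mathcal D}(r)-\mathcal L_{\mathcal D}(r^*)]\big)=(1-H_r)^N\le e^{-NH_r}.$$

By Markov's inequality and a union bound, with probability at least $1-1/N$,

$$NH_r\le\tfrac12[\mathcal L_{\mathcal D}(r)-\mathcal L_{\mathcal D}(r^*)]+\iota\quad\text{for all }r\in\mathcal R.$$

On this event $r^*\in\mathcal V$, and $H_r\le2\iota/N$ for every $r\in\mathcal V$. Squared total variation is at most twice one minus the affinity, and the sigmoid has slope above $1/6$ on $[-1,1]$. Thus $\|D_r\|^2\le72H_r\le(\epsilon/C)^2$ for $r\in\mathcal V$.

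We fix a dataset in this event. Its complement adds at most $1/N\le\epsilon$ to the expected regret.

**The cost to the comparator.** For all $r\in\mathcal V$ and all $t$,

$$\mathbb E_\pi|\bar r-\bar r^*|\le\epsilon,\qquad \mathbb E_\pi[p_t]\le(1+2\lambda^{1/s})\,\epsilon.\tag{6}$$

The first bound follows from Jensen's inequality and $\mathcal C_1(\pi)\le C$. It implies $\mathbb E_\pi f_r\le2\epsilon$, which gives the second bound for $s=1$.

For $s=2$, we have $\mathbb E_{\pi_{\rm ref}}(\bar r-\bar r^*)^2=\|D_r\|^2/2$. Hence $\mathbb E_{\pi_{\rm ref}}f_r^2\le(2\epsilon/C)^2$. The second bound follows by applying $\mathbb E_\pi h\le C(\mathbb E_{\pi_{\rm ref}}h^2)^{1/2}$ to $h=(\lambda\,\mathbb E_{w_t}f_r^2)^{1/2}$.

**A general regret bound.** Suppose $\psi(u)\ge nu^{n-1}$ on $[0,1]$. We show that the expected regret is at most

$$6\lambda^{1/s}\epsilon+2\int_0^1\big(\psi(u)/\lambda-nu^{n-1}\big)_+\,du.\tag{7}$$

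Write $\pi_t=\pi_{\rm RS}(\hat r_t)$ and $I_t=\mathbf 1\{p_t<2\}$. The following inequalities hold pointwise:

$$f_{r^*}-p_t\le\tfrac1s\,(\phi_{t,r^*}-I_tp_t),\qquad \mathbb E_{r\sim w_t}\phi_{t,r}\le I_tp_t/\lambda.\tag{8}$$

Where $I_t=0$, the first holds because $f_{r^*}\le2$. Where $I_t=1$, it is an identity for $s=1$ and the AM–GM inequality for $s=2$. The second holds because $\lambda\,\mathbb E_{w_t}f_r^s\le p_t^s$ wherever $I_t=1$.

Centering does not change differences of values, and $\pi_t$ maximizes $V_{\hat r_t}$ over selection policies. Together with (6) and (8), this gives

$$\begin{aligned}V_{r^*}(\pi)-V_{r^*}(\pi_t)&\le\mathbb E_\pi[\bar r^*-\bar r_0+p_t]+\mathbb E_{\pi_t}[\bar r_0-\bar r^*-p_t]\\&\le(2+2\lambda^{1/s})\,\epsilon+\tfrac1s\,\mathbb E_{\pi_t}[\phi_{t,r^*}-I_tp_t].\end{aligned}\tag{9}$$

Condition on the first $t-1$ rounds. Draw $x\sim\mu$, $a\sim\pi_0(\cdot|x)$, and an independent uniform $\xi\in[0,1]$. Define the randomized rank

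$$U=\pi_0\big(\hat r_t(x,\cdot)<\hat r_t(x,a)\,\big|\,x\big)+\xi\,\pi_0\big(\hat r_t(x,\cdot)=\hat r_t(x,a)\,\big|\,x\big).$$

Given $x$, this rank is uniform on $[0,1]$, and best-of-$m$ selects the largest of $m$ independent ranks. The mean of any function $h(x,a)$ under best-of-$m$ is therefore $\mathbb E[h\cdot mU^{m-1}]$. In particular, $\mathbb E\gamma_t(r)=\mathbb E[\phi_{t,r}\,\psi(U)]$. Using $\psi(u)\ge nu^{n-1}\ge0$ and (8), we obtain

$$\mathbb E_{\pi_t}[\phi_{t,r^*}-I_tp_t]\le\mathbb E\big[\gamma_t(r^*)-\mathbb E_{w_t}\gamma_t\big]+\mathbb E\big[I_tp_t\,(\psi(U)/\lambda-nU^{n-1})\big].$$

Since $0\le I_tp_t\le2$, the last term is at most the second term of (7).

It remains to control the first term. We have $f_r\le2$ and $p_t\ge\epsilon$, so $|\gamma_t|\le B$. For any sequence of gains in $[-B,B]$, the Hedge bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives

$$\sum_{t=1}^T\big(\gamma_t(r^*)-\mathbb E_{w_t}\gamma_t\big)\le\frac{\log|\mathcal R|}{\eta}+\frac{\eta TB^2}2=B\sqrt{2T\log|\mathcal R|}.$$

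By the assumption on $T$, this is at most $T\epsilon$. Averaging (9) over $t$ and adding the cost of the failure event proves (7).

**Cases (a) and (b).** The basic coefficients give $\psi(u)=nu^{k-1}\ge nu^{n-1}$. If $k=n$, take $\lambda=1$, and the integral in (7) vanishes.

If $k<n$, the integrand vanishes for $u\ge\lambda^{-1/(n-k)}$. The integral is therefore at most $(n/k)\lambda^{-n/(n-k)}$. Choose

$$\lambda^{1/s}=\Big(\frac n{k\epsilon}\Big)^{\theta},\qquad\theta=\frac{n-k}{(s+1)n-k}\le\frac1{s+1}.$$

Then $\lambda^{1/s}\epsilon$ and $(n/k)\lambda^{-n/(n-k)}$ both equal $(n/k)^\theta\epsilon^{1-\theta}$. Since $1-\theta=sn/((s+1)n-k)$, both claims follow.

**Case (c).** We choose a polynomial $\psi$ with a small integral. For $u=\cos^2\vartheta$ with $\vartheta\in[0,\pi/2]$, consider the Jackson kernel

$$F_l(u)=\Big(\frac{\sin l\vartheta}{l\sin\vartheta}\Big)^4.$$

It is a nonnegative polynomial in $u$ of degree $2(l-1)$. We have $F_l\le\min\{1,\,l^{-4}(1-u)^{-2}\}$, so $\int_0^1F_l\le2/l^2$. If $1-u\le l^{-2}$, then $l\vartheta\le\pi/2$, and so $F_l(u)\ge(2/\pi)^4>1/7$.

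For $v\in[0,1)$, put $l(v)=\min\{\lceil k/2\rceil,\lfloor(1-v)^{-1/2}\rfloor\}$. The polynomial $7F_{l(v)}$ has degree at most $k-1$ and dominates the indicator of $[v,1]$. Its integral is at most $56(k^{-2}+1-v)$. Define

$$\psi(u)=\int_0^1n(n-1)v^{n-2}\cdot7F_{l(v)}(u)\,dv.$$

This is a polynomial of degree at most $k-1$, so it determines coefficients $c$. It satisfies $\psi(u)\ge nu^{n-1}$ and $\int_0^1\psi\le56A$, where $A=1+n/k^2$. Hence (7) is at most $6\lambda\epsilon+112A/\lambda$. Taking $\lambda=4\sqrt{A/\epsilon}$ gives $52\sqrt{A\epsilon}$.

**Case (d).** Write $f=f_{r^*}\in[0,2]$. The comparator must return a member of its slate $a_1,\dots,a_n$. By (6), independence and Jensen's inequality,

$$\epsilon\ge\mathbb E_\pi f\ge\mathbb E\min_if(x,a_i)\ge2\,\mathbb E\prod_{i=1}^n\frac{f(x,a_i)}2\ge2\Big(\frac{\mathbb E_{\pi_0}f}2\Big)^n.$$

Thus $\mathbb E_{\pi_0}f\le2\epsilon^{1/n}$. Every selection policy is at most $n\pi_0$ pointwise. The first line of (9), with no penalty, then bounds the regret of $\pi_{\rm RS}(r_0)$ by $\epsilon+2n\epsilon^{1/n}$. Adding the cost of the failure event gives at most $3n\epsilon^{1/n}$. ∎

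### A.4 Proof for Proposition 3.3

The functions $1,u,\dots,u^k,u^n$ are linearly independent on $[0,1]$. So there are probability measures $P_+,P_-$ on $[0,1]$ whose first $k$ moments agree and whose $n$-th moments are $m_\pm=\bar m\mp\tau$, for some $\tau>0$. After mixing each equally with $\delta_1$, we may assume $m_\pm\ge1/2$ and $\tau\le1/4$.

Use $L$ uniform prompts and the responses $g,o,b_+,b_-$. For $\theta\in\{+1,-1\}$, set

$$r_\theta(g)=1,\qquad r_\theta(b_\pm)=\tfrac12+\tfrac\theta4\pm\tfrac{\theta\tau}8,\qquad r_\theta(o)=\tfrac12+\tfrac{\theta\bar m}4.$$

Let $\pi_{\rm ref}=\delta_o$ generate the preference data, which then carry no information. Draw $\theta$ uniformly and set $r^*=r_\theta$. Independently for each prompt, draw $u_x\sim P_\theta$ and set

$$\pi_0(\cdot|x)=(1-u_x)\,\delta_g+\tfrac{u_x}2(\delta_{b_+}+\delta_{b_-}).$$

Given $\theta$, the signed numerator for $r_{-\theta}$ has expectation at most $\theta(m_\theta-\bar m)/2+\tau/4=-\tau/4$. Hence $\mathcal C_{\rm sgn}(\pi^*)=0$ with probability tending to one as $L\to\infty$.

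When no training prompt repeats, the learner's observations are independent of $\theta$. At a new prompt, the slate has no $g$ with probability at least $1/2$ under either value of $\theta$. It is then uniform on $\{b_+,b_-\}^n$, so it contains both responses with probability at least $1/2$.

On such a slate the learner's choice is wrong for one of the two values of $\theta$, at a cost of $\tau/4$. The average regret is therefore at least $\tau/32-o(1)$. Discarding the uncovered instances as in Section A.2 proves the claim with $c_{k,n}=\tau/40$. ∎

### A.5 Proof for Proposition 4.1

Order the responses as $(g,b,b')$. Let $\mathcal R=\{r^*,r'\}$, where

$$r^*=\big(\tfrac12,\,0,\,1\big),\qquad r'=\big(\tfrac12,\ \tfrac12+\tfrac1N,\ \tfrac12-\tfrac1N\big).$$

Draw both responses of each preference pair independently from $\pi_{\rm ref}=\big(1-\tfrac1{2N},\tfrac1{4N},\tfrac1{4N}\big)$. Define $v=\pi_0(b)$ and $v'=\pi_0(b')$ by

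$$v^n=N^{-1/2},\qquad1-(1-v')^n=N^{-1/2}+4/N.$$

These are valid probabilities, because $(1-v')^n\ge1/2\ge v^n$ implies $v+v'\le1$. The two displayed quantities are $\pi^*(b)$ and $\pi^*(b')$. In particular, $v'\le\pi^*(b')\le2N^{-1/2}$.

For coverage, we have $\mathcal C_2(\pi^*)^2\le2+4+16<25$. With $h=\frac12+\frac1N$, the signed numerator for $r'$ is $4h/N$, and $\|D_{r'}\|^2=h^2/N$. The coefficient as printed by Xu et al. is therefore $4/h\le8$.

With probability $(1-\frac1{2N})^{2N}\ge1/4$, every response in $\mathcal D$ equals $g$. The two rewards then have the same likelihood. Both give $\pi_{\rm ref}$ the value $1/2$, while

$$V_{r^*}(\pi^*)=\tfrac12+\tfrac2N,\qquad V_{r'}(\pi_{\rm RS}(r'))\le\tfrac12+\tfrac1N.$$

So $r'$ is the unique minimizer of PET's objective for every $\beta$.

The policy $\pi_{\rm RS}(r')$ returns $b$ with probability $1-(1-v)^n\ge\frac12\min\{1,nv\}$. It returns $b'$ with probability $(v')^n\le4/N$. Its true value is thus at most $\frac12+\frac2N-\frac14\min\{1,nv\}$. Since $v=N^{-1/(2n)}$, the claim follows. ∎
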